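# The Bahadur Remainder of the Cross-Validated Linear Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Koo, Lee, Kim, and Park (2008) proved a Bahadur representation of the linear support vector machine, with an $o_{\mathbb P}(1)$ remainder, for deterministic penalties $\lambda=o(n^{-1/2})$. We study how far it can be extended and sharpened when $\lambda$ is chosen from an interval $[0,\Lambda]$ by cross-validation. The dimension is fixed, the class densities are smooth, positive and exponentially decaying, and the optimal slope is nonzero. Under leave-one-out cross-validation of the hinge loss the representation remains valid, but its remainder need not have any polynomial rate. For two equally likely normal classes with a common covariance, both the remainder and $\sqrt n\lambda$ are $\exp\{-\Theta((\log n)^{2/3})\}$, and in dimension one we find the constant in the exponent. With a fixed number of folds, the remainder is at most $n^{-1/8}$ up to logarithms. If the error rate is cross-validated instead, the coefficients in the same normal model converge only at rate $n^{-1/3}$, provided that the mean difference is not an eigenvector of the covariance.

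**Keywords:** Bahadur Representation, Cross-Validation, Hinge Loss, Jackknife, Lower Bound

## 1. Introduction

Inference for the linear support vector machine (SVM) rests on the work of Koo et al. (2008). They showed that the normalized error of its coefficients equals a sum of independent terms plus $o_{\mathbb P}(1)$ when the penalty satisfies $\lambda=o(n^{-1/2})$. The theory has since been carried to distributed estimation (Wang, Yang, Chen, and Liu, 2019), to nonasymptotic bounds for a smoothed loss (Rybak, Battey, and Zhou, 2025), and to binary choice models (Chang, Park, and Yan, 2026). In this literature the size of the penalty is an assumption. In practice it is the outcome of cross-validation, as Koo et al. point out.

More is known about tuning for other estimators. Hable (2012) admits random penalties in kernel methods with smooth losses. Dæhlen, Hjort, and Hobæk Haff (2026) derive limit laws for cross-validated estimators in fixed dimension by differentiating with respect to the tuning parameter. Chetverikov, Liao, and Chernozhukov (2021) treat the cross-validated lasso, and Maillard (2021) approximates the cross-validation curve in density estimation by a Brownian motion with convex drift. Wang, Zhou, Maleki, Lu, and Mirrokni (2018) give approximate leave-one-out formulas for nonsmooth losses in high dimensions. We know of no earlier result on whether the cross-validated linear SVM has a Bahadur representation.

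This paper shows that leave-one-out cross-validation of the hinge loss meets the condition of Koo et al., and that it does so very narrowly. In their balanced normal example with one input, the selected penalty is

$$n^{-1/2}\exp\{-(\kappa+o_{\mathbb P}(1))(\log n)^{2/3}\},$$

where $\kappa$ is an explicit function of the Mahalanobis distance. The power $2/3$ is the same in every fixed dimension. For this estimator, neither the $o_{\mathbb P}(1)$ remainder nor the error of the normal approximation can be improved to any negative power of $n$. Without a penalty the remainder is at most $n^{-1/4}$ up to logarithms, as it is for sample quantiles (Bahadur, 1966; Kiefer, 1967).

The cause is related to the failure of the jackknife for the median, which is cured by deleting large groups (Efron, 1982; Shao and Wu, 1989). The leave-one-out criterion depends on the spacings of the few observations nearest the margins. It is unusually small when the margins pass through a tight cluster, because the cluster holds the leave-one-out fits in place. Minimizing over $\lambda$ therefore scans nearly $\sqrt n$ configurations for a rare event, somewhat as in the law of Erdős and Rényi (1970). Our main task is to find the most probable cluster that has this effect and to show that the solution path encounters one.

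Section 2 states the results and Section 3 works out the normal example. The proofs are in Section 4, and Section 5 lists open questions.

## 2. Main Results

### 2.1 Preliminaries

Let $X\in\mathbb R^d$ and $Y\in\{1,-1\}$, with class probabilities $\pi_\pm>0$ and class densities $f$ and $g$. Put $\widetilde X=(1,X^\top)^\top$ and $Z=Y\widetilde X$, and let $Z_1,\dots,Z_n$ be independent copies of $Z$ with labels $Y_i$. Write $\beta=(\beta_0,\beta_+^\top)^\top$, $J=\operatorname{diag}(0,I_d)$ and $\ell_i(\beta)=[1-Z_i^\top\beta]_+$. For an index set $I$ let $T_I=\sum_{i\in I}\ell_i$. The subscript is omitted for the whole sample.

The SVM fitted to $I$ is any measurably chosen minimizer of

$$|I|^{-1}T_I(\beta)+\tfrac\lambda2\|\beta_+\|^2 .$$

We write $\widehat\beta_\lambda$ for the fit to all the data and $\widehat\beta^{-I}_\lambda$ for the fit with $I$ deleted. Given $K\ge2$ folds $I_1,\dots,I_K$ of equal size, the cross-validated hinge loss is

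$$Q_K(\lambda)=\sum_{k=1}^K T_{I_k}\big(\widehat\beta_\lambda^{-I_k}\big).$$

Fix $\Lambda>0$. Let $\widehat\lambda_K$ minimize $Q_K$ over $[0,\Lambda]$ to within $1/n$, and let $\widehat\lambda_{\rm loo}$ denote the case $K=n$.

The population counterparts are $L(\beta)=\mathbb E[1-Z^\top\beta]_+$, the minimizer $\beta_\lambda$ of $L(\beta)+\frac\lambda2\|\beta_+\|^2$, and the unpenalized minimizer $\beta^*$. With $\delta$ the Dirac function, define

$$S(\beta)=-\mathbb E\big(\mathbf 1\{Z^\top\beta\le1\}Z\big),\qquad H(\beta)=\mathbb E\big(\delta(1-Z^\top\beta)ZZ^\top\big).$$

Set $H=H(\beta^*)$, $G=\mathbb E(\mathbf 1\{Z^\top\beta^*\le1\}ZZ^\top)$ and $v=-H^{-1}J\beta^*$. The Bahadur remainder is

$$B_n(\lambda)=\sqrt n(\widehat\beta_\lambda-\beta^*)-\frac1{\sqrt n}H^{-1}\sum_{i=1}^n\mathbf 1\{Z_i^\top\beta^*\le1\}Z_i .$$

The sign of the linear term is the one derived in the proof of Theorem 1 of Koo et al.

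We write $A_n=\widetilde O(a_n)$ if, for some constant $C$, $\|A_n\|\le a_n(\log n)^C$ with probability tending to one. When parameters are present, the bound holds for all their values simultaneously. The positive constants $c$ and $C$ do not depend on $n$.

### 2.2 Asymptotics

We use the following conditions, with $d$ and the distribution fixed.

**(B1)** The densities $f$ and $g$ are positive and twice continuously differentiable on $\mathbb R^d$. They and their partial derivatives up to order two are $O(e^{-c\|x\|})$.

**(B2)** $\inf_\beta L(\beta)<2\min(\pi_+,\pi_-)$.

**(N)** $\pi_+=\pi_-$, and the classes are $N(\mu_f,\Sigma)$ and $N(\mu_g,\Sigma)$, with $\mu_f\ne\mu_g$ and $\Sigma$ positive definite.

**Remark 1**

- (B1) makes $L$ smooth and strictly convex near every $\beta$ with $\beta_+\neq0$.
- (B2) says that no constant decision function is optimal. It plays the role of (A3) in Koo et al. and gives $v\ne0$.
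- (N) is the example in Section 3 of their paper. It implies (B1) and (B2).

The first result extends the representation to cross-validated penalties.

**Theorem 1** *Assume (B1) and (B2).*

*(a) For some $c>0$, with probability tending to one,*
$$\sqrt n\,\widehat\lambda_{\rm loo}+\|B_n(\widehat\lambda_{\rm loo})\|\le\exp(-c\sqrt{\log n}).$$

*(b) For fixed $K$, $\ \sqrt n\,\widehat\lambda_K+\|B_n(\widehat\lambda_K)\|=\widetilde O(n^{-1/8})$.*

*In both cases $\sqrt n(\widehat\beta_{\widehat\lambda}-\beta^*)\to N(0,H^{-1}GH^{-1})$ in distribution.*

The main result shows that the gap between (a) and (b) is real. Under (N), let $\Delta=\|\Sigma^{-1/2}(\mu_f-\mu_g)\|$. Let $a^*$ solve $\phi(a^*)/\Phi(a^*)=\Delta/2$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Define

$$\kappa=\left\{\frac{3(2a^*+\Delta)}{32}\right\}^{2/3}.$$

**Theorem 2** *Assume (N), and define $\kappa_n$ by*
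$$\|B_n(\widehat\lambda_{\rm loo})\|=\exp\{-\kappa_n(\log n)^{2/3}\}.$$

*(a) There is a constant $C$ such that $\mathbb P(\kappa-\varepsilon\le\kappa_n\le C)\to1$ for every $\varepsilon>0$.*

*(b) If $d=1$, then $\kappa_n\to\kappa$ in probability.*

*Both statements also hold with $\sqrt n\,\widehat\lambda_{\rm loo}$ in place of $\|B_n(\widehat\lambda_{\rm loo})\|$.*

**Corollary 3** *Assume (N), and let $a=J\beta^*/\|\beta_+^*\|$. For some $C$ and all large $n$, the Kolmogorov distance between the law of $\sqrt n\,a^\top(\widehat\beta_{\widehat\lambda_{\rm loo}}-\beta^*)$ and its normal limit is at least $\exp\{-C(\log n)^{2/3}\}$.*

Theorem 1 depends on using the hinge loss for validation. Let $\check\lambda$ instead minimize over $[0,\Lambda]$ the number of errors

$$\sum_k\sum_{i\in I_k}\mathbf 1\{Z_i^\top\widehat\beta^{-I_k}_\lambda\le0\},$$

with $K$ fixed or $K=n$. Put $R(\beta)=\mathbb P(Z^\top\beta\le0)$, $r(\lambda)=R(\beta_\lambda)$ and $\tau^2=\mathbb E(\delta(Z^\top\beta^*)|Z^\top v|)$.

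**Theorem 4** *Assume (B1) and (B2). Suppose that $\beta^*$ minimizes $R$, that $r(\lambda)>r(0)$ on $(0,\Lambda]$, and that $r''(0)>0$. Then*
$$n^{1/3}(\widehat\beta_{\check\lambda}-\beta^*)\to t^*v$$
*in distribution, where $t^*$ minimizes $r''(0)t^2/2+\tau\mathbb W(t)$ over $t\ge0$ for a standard Brownian motion $\mathbb W$. Almost surely $t^*>0$.*

**Remark 2** Theorem 4 follows from the cube root theory of Kim and Pollard (1990) after a short reduction. The new arguments in this paper are those for Theorems 1(a) and 2.

## 3. An Illustrative Example

Assume (N). Koo et al. show that $\beta^*$ defines the Bayes rule and that

$$\beta_+^*=\frac{2\Sigma^{-1}(\mu_f-\mu_g)}{\Delta(2a^*+\Delta)} .$$

By their calculation, the variable $V=(1-Z^\top\beta^*)/2$ is independent of $Y$ and

$$V\sim N(a^*s,s^2),\qquad s=1/(2a^*+\Delta). \tag{1}$$

Thus $\kappa=\{3/(32s)\}^{2/3}$. For $\Delta=2$ and $\Delta=3$ this is about $0.26$ and $0.21$.

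To check the conditions of Theorem 4, translate the inputs so that $\mu_f=-\mu_g=\mu$. By symmetry, $\beta_\lambda$ has intercept zero. Its slope $b$ satisfies

$$\Phi(a_\lambda)\mu-\phi(a_\lambda)\Sigma b/\sigma_\lambda=\lambda b,\qquad \sigma_\lambda=\|\Sigma^{1/2}b\|,\quad a_\lambda=(1-\mu^\top b)/\sigma_\lambda .$$

Hence $b$ is a positive multiple of $(\Sigma+\gamma_\lambda I_d)^{-1}\mu$, where $\gamma_\lambda=\lambda\sigma_\lambda/\phi(a_\lambda)$. Also $r(\lambda)=\Phi(-\frac\Delta2\cos\vartheta_\lambda)$, where $\vartheta_\lambda$ is the angle between $\Sigma^{1/2}b$ and $\Sigma^{-1/2}\mu$. If $\mu$ is not an eigenvector of $\Sigma$, then $\vartheta_\lambda>0$ for $\lambda>0$ and $\vartheta_\lambda\sim c\lambda$ as $\lambda\to0$. Theorem 4 then applies.

For instance, let $d=2$, let $\Sigma$ have unit variances and correlation $1/2$, and let $\mu=(1,1/2)^\top$. Then $\beta_2^*=0$, whereas $v_2\ne0$ because $(\Sigma^{-2}\mu)_2\ne0$. Consider the feature selection test of Koo et al., which compares the standardized coefficient with a normal quantile. After tuning by the hinge loss, it has the correct asymptotic level. After tuning by the error rate, it declares the irrelevant second variable significant with probability tending to one.

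## 4. Proofs

### 4.1 Technical Lemmas

Conditions (B1) and (B2) are in force throughout. Assertions about the sample hold with probability tending to one. Let $e_0=(1,0,\dots,0)^\top$, and define

$$\mathcal M^\pm=\{z: z_0=\pm1,\ z^\top\beta^*=1\},\qquad \theta^\pm=(\beta^*\pm e_0)/2,\qquad V_i=(1-Z_i^\top\beta^*)/2 .$$

The sets $\mathcal M^\pm$ are the two margins. The function $z^\top\theta^\pm$ equals one on $\mathcal M^\pm$ and zero on $\mathcal M^\mp$. More generally,

$$Z_i^\top\theta^\pm=\mathbf 1\{Y_i=\pm1\}-V_i. \tag{2}$$

**Lemma 1** *On $\Omega=\{\beta_+\ne0\}$, the functions $S=\nabla L$ and $R$ are twice continuously differentiable, and $H(\beta)=\nabla S(\beta)$ is positive definite. The density of $Z^\top\beta$ is bounded uniformly on compact subsets of $\Omega$. The path $\beta_\lambda$ is unique, lies in $\Omega$, and is twice continuously differentiable with derivative $v$ at zero. Moreover, $L(\beta_\lambda)-L(\beta^*)\ge c\lambda^2$ on $[0,\Lambda]$, and $z^\top v$ does not vanish identically on either margin.*

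**Proof.** If $\beta_1\ne0$, say, replace the integration variable $x_1$ by $\widetilde x^\top\beta$. The domains of integration then no longer depend on $\beta$, and (B1) permits differentiation under the integral. This gives the smoothness and the density bound. If $y^\top H(\beta)y=0$, the affine function $\widetilde x^\top y$ vanishes on two distinct parallel hyperplanes, so $y=0$.

Minimizers exist because $L(\beta)\ge\mathbb E[-Z^\top\beta]_+\ge c\|\beta\|$. By (B2) and convexity, a short step from the best constant rule toward a better rule lowers $L$ linearly, while it raises the penalty quadratically. All minimizers therefore lie in $\Omega$, which makes them unique. The implicit function theorem gives $\dot\beta_\lambda=-(H(\beta_\lambda)+\lambda J)^{-1}J\beta_\lambda$. Since $S(\beta_\lambda)=-\lambda J\beta_\lambda$, the derivative of $L(\beta_\lambda)$ is at least $c\lambda$.

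Finally, $e_0^\top Hv=0$ says that positively weighted integrals of $\widetilde x^\top v$ over the two margins sum to zero. If this function vanished on one margin, it would be constant on the other, and hence zero on both. This contradicts $v\neq0$. ■

Choose $\delta_0>0$ so that the closed $\delta_0$-neighborhood $\mathcal B$ of $\{\beta_\lambda:\lambda\le\Lambda\}$ lies in $\Omega$. In the next two lemmas, $I$ is the whole sample or, for fixed $K$, a fold or its complement. Put

$$\Xi_I(\beta)=-|I|^{-1}\sum_{i\in I}\mathbf 1\{Z_i^\top\beta\le1\}Z_i-S(\beta).$$

**Lemma 2** *Outside an event of probability $O(1/n)$, we have $\max_i\|Z_i\|\le C\log n$ and, for $\beta,\beta'\in\mathcal B$, $t\ge0$ and $j\in\{0,1\}$,*

$$\#\{i:|Z_i^\top\beta-j|\le t\}=\widetilde O(nt+1),$$

$$\Xi_I(\beta)=\widetilde O(n^{-1/2}),\qquad \Xi_I(\beta)-\Xi_I(\beta')=\widetilde O\big(\sqrt{\|\beta-\beta'\|/n}+1/n\big).$$

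*The last two bounds also hold for $|I|^{-1}\sum_{i\in I}\mathbf 1\{Z_i^\top\beta\le0\}-R(\beta)$.*

**Proof.** Truncate at $\|Z\|\le C\log n$, which changes the expectations by $O(n^{-2})$ for large $C$. The truncated indicators at $\beta$ and $\beta'$ differ with probability at most $C\|\beta-\beta'\|\log n$. Apply Bernstein's inequality and a union bound over the points and pairs of a $1/n$-net of $\mathcal B$, and over dyadic $t\in[1/n,1]$. By the counting bound on the net, moving $\beta$ to the nearest net point changes only $\widetilde O(1)$ indicators. ■

Call $\beta$ a *near root* for $(I,\lambda)$ if $\|\beta-\beta_\lambda\|\le\delta_0$ and

$$S(\beta)+\lambda J\beta+\Xi_I(\beta)=\widetilde O(1/n). \tag{3}$$

**Lemma 3** *The following hold on the event of Lemma 2.*

*(a) Every SVM fit to $I$, with at most $\log n$ observations deleted and with penalty $\lambda+O(1/n)$, is a near root.*

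*(b) Near roots for $(I,\lambda)$ are within $\widetilde O(n^{-1/2})$ of $\beta_\lambda$ and within $\widetilde O(1/n)$ of each other.*

*(c) If $\beta$ and $\beta'$ are near roots at $\lambda,\lambda'=\widetilde O(n^{-1/2})$, then*

$$\beta-\beta^*=-H^{-1}\Xi_I(\beta^*)+\lambda v+\widetilde O(n^{-3/4}), \tag{4}$$

$$\beta-\beta'=(\lambda-\lambda')v+\widetilde O\big(\sqrt{|\lambda-\lambda'|/n}+1/n\big). \tag{5}$$

*(d) For $y=\widetilde O(n^{-1/2})$,*

$$T_I(\beta^*+y)-T_I(\beta^*)=|I|\{\Xi_I(\beta^*)^\top y+\tfrac12y^\top Hy\}+\widetilde O(n^{-1/4}). \tag{6}$$

**Proof.** On $\mathcal B$, every subgradient of the objective in (a) is within $\widetilde O(1/n)$ of the left side of (3). The map $S(\beta)+\lambda J\beta$ vanishes at $\beta_\lambda$ and is strongly monotone on the ball of radius $\delta_0$ around it. The subgradients therefore point outward on the boundary of this ball. By convexity all minimizers lie inside, which proves (a).

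Strong monotonicity and (3) give the first claim in (b). The distance $t$ between two near roots satisfies $t=\widetilde O(\sqrt{t/n}+1/n)$, which gives the second.

Expanding (3) around $\beta^*$ gives (4). Subtracting two copies of (3) gives

$$\{H+\widetilde O(n^{-1/2})\}(\beta-\beta')+(\lambda-\lambda')\{J\beta^*+\widetilde O(n^{-1/2})\}=\widetilde O\big(\sqrt{\|\beta-\beta'\|/n}+1/n\big).$$

Thus $\|\beta-\beta'\|\le C|\lambda-\lambda'|+\widetilde O(1/n)$, and substituting this bound yields (5). For (6), integrate the subgradient $|I|(S+\Xi_I)$ along the segment from $\beta^*$ to $\beta^*+y$. ■

In particular, if $\lambda=\widetilde O(n^{-1/2})$ and $\beta$ is a near root for the whole sample, then

$$B_n(\lambda)=\sqrt n\,\lambda v+\widetilde O(n^{-1/4}),\qquad T(\beta)-\min T=\tfrac12n\lambda^2v^\top Hv+\widetilde O(n^{-1/4}). \tag{7}$$

We now turn to the leave-one-out criterion, centered as $D_n(\lambda)=Q_n(\lambda)-\min T$. Let $\widehat b_\lambda$ minimize $F=T+\frac{(n-1)\lambda}2\|\beta_+\|^2$, and put $\Gamma_i=\ell_i(\widehat\beta^{-i}_\lambda)-\ell_i(\widehat b_\lambda)$. The fit $\widehat\beta_\lambda^{-i}$ minimizes $F-\ell_i$, and $F(\widehat\beta_\lambda^{-i})\ge F(\widehat b_\lambda)$. Hence, for every $\beta$,

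$$\Gamma_i\ge\ell_i(\beta)-\ell_i(\widehat b_\lambda)-\{F(\beta)-F(\widehat b_\lambda)\}. \tag{8}$$

In particular $\Gamma_i\ge0$. We have $D_n(\lambda)=T(\widehat b_\lambda)-\min T+\sum_i\Gamma_i$, and $T(\widehat b_\lambda)$ is nondecreasing in $\lambda$. So (7) implies

$$D_n(\lambda)\ge c\min(n\lambda^2,1)-\widetilde O(n^{-1/4}),\qquad 0\le\lambda\le\Lambda. \tag{9}$$

Under (N), define

$$q(t)=\mathbb P(V>t),\qquad \psi(u)=\tfrac{4\sqrt2}{3}\,s\,u^{3/2}+(1+2a^*s)u .$$

By (1), $-\log q(t)=(t-a^*s)^2/(2s^2)+O(\log(2+|t|))$ for $t$ bounded below. The midpoint rule for $[u-t^2/(2s^2)]_+$ has error $O(\sqrt u)$. Therefore, for fixed $\zeta\in\mathbb R$ and $u\to\infty$,

$$2\sum_{k\ge0}[u+\log q(k-1+\zeta)]_+=\psi(u)+(2-2\zeta)u+o(u). \tag{10}$$

From now on $u$ denotes a deterministic sequence of exact order $(\log n)^{2/3}$. We shall use $O(\sqrt u)$ deterministic thresholds $t$, each with $q(t)=n^{-o(1)}$. By Chebyshev's inequality, each label has $(1+o(1))nq(t)/2$ observations with $V_i>t$, simultaneously for these thresholds.

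The next lemma shows that a small value of $D_n$ requires a cluster, and that a short stretch of the path contains no such cluster.

**Lemma 4** *Assume (N). Let $\gamma>d-1$ and suppose that $N=\exp\{\psi(u)-\gamma u\}\le\sqrt n$. Then $D_n(\lambda)>e^{-u}$ for all $\lambda\le N/n$.*

**Proof.** Fix a small $\zeta>0$ with $8\zeta<\gamma-d+1$. Suppose that $D_n(\lambda)\le e^{-u}$ for some $\lambda\le N/n$, so that $\sum_i\Gamma_i\le e^{-u}$. Put $r_l=1-Z_l^\top\widehat b_\lambda$ and

$$\chi(x)=n\{F(\widehat b_\lambda+x\theta^+/n)-F(\widehat b_\lambda)\},\qquad m(x)=\#\{l:Y_l=1,\ n|r_l|\le x\}.$$

The function $\chi$ is convex. Its slope jumps by $|Z_l^\top\theta^+|$ at $x=nr_l/Z_l^\top\theta^+$, and its smooth part has second derivative $O(\lambda)$. Only $\widetilde O(1)$ indices have their jump in $[-1,1]$. For these, (2) gives $Z_l^\top\theta^+=\mathbf 1\{Y_l=1\}+\widetilde O(n^{-1/2})$. Consequently,

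$$\frac{\chi(x)}x+\frac{\chi(-x')}{x'}\le m(2x)+o(1),\qquad 0<x'\le x\le1. \tag{11}$$

If $V_i\ge\zeta/2$, then $\ell_i$ is linear along this segment, and (8) gives

$$n\Gamma_i\ge-xZ_i^\top\theta^+-\chi(x),\qquad |x|\le1. \tag{12}$$

At least $cn$ observations have $Y_i=1$ and $\zeta/2\le V_i\le\zeta$. Summing (12) over them at $x=-x'$ gives $e^{-u}\ge c\{(1-\zeta)x'-\chi(-x')\}$. With $x'=e^{-u}/(c\zeta)$, it follows that $\chi(-x')/x'\ge1-2\zeta$.

Now suppose that $x'\le x\le1$ and $m(2x)\le k$, where $1\le k=O(\sqrt u)$. By (11), $\chi(x)\le(k-1+3\zeta)x$. Summing (12) over the observations with $Y_i=-1$ and $V_i>k-1+4\zeta$ gives

$$e^{-u}\ge\zeta x\,q(k-1+4\zeta)/3 .$$

Define $x_k=Ce^{-u}/q(k-1+4\zeta)$ and $k_n=\max\{k:x_k\le1\}=O(\sqrt u)$. For large $C$, the last display forces $m(x_k)\ge k+1$ for $1\le k\le k_n$. The case $k=0$ follows from $k=1$ after enlarging $C$. The same argument applies to $\theta^-$ and the other label. Hence there is a tuple $\mathcal I$ of distinct indices $l(\pm,k)$, $0\le k\le k_n$, with $n|r_{l(\pm,k)}|\le x_k$.

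It remains to bound the probability of such a tuple. By Lemma 3, $\widehat b_\lambda$ lies within $(\log n)^C/n$ of $\widehat\beta^{-\mathcal I}_{j/n}$, where $j=\lfloor n\lambda\rfloor$. For fixed $j$ and $\mathcal I$, cover the part of this ball in $\mathcal B$ by a net of mesh $e^{-u}/(n\log^2n)$. The net has at most $e^{(d+1)u+o(u)}$ points and is independent of the observations in $\mathcal I$.

At one of the net points, the residuals of these observations are at most $2x_k/n$ in absolute value. At any given net point, this has conditional probability at most $\prod_k(Cx_k/n)^2$. Sum over the net, over $j\le N$, and over the at most $n^{2(k_n+1)}$ tuples. By (10), the total is at most

$$(N+1)e^{(d+1)u+o(u)}\prod_{k\le k_n}(Cx_k)^2=\exp\{(d-1+8\zeta-\gamma)u+o(u)\},$$

which tends to zero. ■

Conversely, we must show that a longer stretch of the path does contain a cluster. The difficulty is that the path depends on the observations that form the cluster. We handle this with an auxiliary linear program in which residuals can move while the solution stays fixed. The description of a solution by its zero residuals and its sign pattern goes back to Koenker and Bassett (1978).

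Let $1\le\omega=n^{o(1)}$, $\eta=\omega/n$ and $\bar e=J\beta^*/\|\beta_+^*\|^2$. Take independent copies $U_l$ of $Z$ and independent variables $\xi_l$, uniform on $[-\eta,\eta]$. By (B1) and Taylor's formula, the laws of $U_l+\xi_l\bar e$ and $Z$ are within $C\eta^2$ in total variation. Since $n\eta^2\to0$, we may assume in Lemmas 5–8 that

$$Z_l=U_l+\xi_l\bar e .$$

For $\lambda\le n^{-1/2}$, let $b_\lambda$ be the lexicographically smallest minimizer of

$$\sum_l[1-\xi_l-U_l^\top\beta]_++n\lambda\,\beta^{*\top}J\beta, \tag{13}$$

and let $\rho_l=1-\xi_l-U_l^\top b_\lambda$. Optimality provides multipliers $\alpha_l\in[0,1]$ such that $\sum_l\alpha_lU_l=n\lambda J\beta^*$ and $\alpha_l=\mathbf 1\{\rho_l>0\}$ whenever $\rho_l\ne0$.

**Lemma 5** *Uniformly in $\lambda\le n^{-1/2}$, the point $b_\lambda$ exists and is a near root for the whole sample, and*

$$\max_l|1-Z_l^\top b_\lambda-\rho_l|\le n^{-7/5},\qquad \sum_l\alpha_lZ_l=n\lambda J\beta^*+o(1). \tag{14}$$

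*Exactly $d+1$ of the $\rho_l$ vanish, and the corresponding $U_l$ form a basis.*

**Proof.** Apply Lemma 2 to the $U_l$. Whatever the values of the $\xi_l$, every subgradient of (13) on $\mathcal B$ is $n\{S(\beta)+\widetilde O(n^{-1/2})\}$. As in Lemma 3, minimizers exist and are within $\widetilde O(n^{-1/2})$ of $\beta^*$.

The first quantity in (14) is $\max_l|\xi_l\bar e^\top(\beta^*-b_\lambda)|=\widetilde O(\omega n^{-3/2})$. Next, $\alpha_l=\mathbf 1\{U_l^\top\beta^*\le1\}$ for all but $\widetilde O(\sqrt n)$ indices. Hoeffding's inequality therefore gives $\sum_l\alpha_l\xi_l=\widetilde O(\eta\sqrt n)$, which proves (14). Now $\alpha_l=\mathbf 1\{Z_l^\top b_\lambda\le1\}$ for all but $\widetilde O(1)$ indices, and $n\lambda J(b_\lambda-\beta^*)=\widetilde O(1)$. So (3) holds.

If the $U_l$ with $\rho_l=0$ did not span $\mathbb R^{d+1}$, then (13) would be linear, and hence constant, on a segment centered at $b_\lambda$. This contradicts lexicographic minimality. Almost surely, no $d+2$ of the equations $U_l^\top\beta=1-\xi_l$ have a common solution. ■

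Fix $z^\pm\in\mathcal M^\pm$. Let $t_2,\dots,t_d$ be an orthonormal basis of $\{y:y^\top\theta^+=y^\top\theta^-=0\}$, and let $\Pi$ be the orthogonal projection onto this space. For $1\le A\le\sqrt{\log n}$, define the set of *centers*

$$\mathcal Z_A=\{z^+,z^-,z^++At_2,\dots,z^++At_d\}\subset\mathcal M^+\cup\mathcal M^- .$$

A *request* consists of a center $z$, a sign, and a tolerance $x\in(0,1]$. An index $l$ *meets* it at $\lambda$ if $\|U_l-z\|\le\varrho$, $\rho_l$ has the given sign, and $0<n|\rho_l|\le x$. Here $\varrho<1$ is a small constant.

A *core of size $M$* consists of $M$ requests of each sign at each center. We have $\sum_{z\in\mathcal Z_A}|z^\top y|\ge c(\|y\|+A\|\Pi y\|)$, with $c$ independent of $A$. We can thus fix $\varrho$ so that distinct indices meeting a core always satisfy

$$\sum_{l\in\rm core}[\operatorname{sgn}(\rho_l)Z_l^\top y]_+\ge cM(\|y\|+A\|\Pi y\|)\quad\text{for all }y. \tag{15}$$

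Let $\varphi(z)$ be the infimum of $\min(f,g,1)$ over the ball of radius $\|z\|+1$ about the origin. In our applications $\varphi(z)=n^{-o(1)}$, and we take

$$\omega=\exp\{(\log n)^{1/3}\}\big/\min_{z\in\mathcal Z_A}\varphi(z).$$

**Lemma 6** *Let $N\le\sqrt n$, and let $\lambda_j=j\omega^2/n$ for $1\le j\le N/\omega^2$. At each $\lambda_j$ specify a list of $k\le\log n$ requests. The list may depend on the $U_l$, on the multipliers, and on which residuals vanish. Suppose that the product of $\varphi(z)x$ over each list is at least $P_n$, and that*

$$N\omega^{-2}k^{-2k}P_n\to\infty .$$

*Then, at some $\lambda_j$, all requests are met by distinct indices.*

**Proof.** Write $b_j$ and $\rho_{lj}$ for the solution and residuals at $\lambda_j$. Let $\mathcal H$ be the $\sigma$-field generated by all the $U_l$, by the signs in $\{-,0,+\}$ of all the $\rho_{lj}$, and by those $\xi_l$ for which some $\rho_{lj}$ is zero. By Lemma 5, the $b_j$ and their multipliers are $\mathcal H$-measurable.

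If the other $\xi_l$ change while all signs are preserved, each objective (13) changes only by a constant near $b_j$. By convexity, $b_j$ remains its lexicographically smallest minimizer. Given $\mathcal H$, these $\xi_l$ are therefore independent, and each is uniform on the interval allowed by its signs.

By Lemma 1, there is a constant $\varrho'>0$ such that every ball of radius $\varrho/2$ in a margin contains a point with $|z^\top v|\ge2\varrho'$. Call $l$ *free at $j$* if

$$\rho_{lj}\ne0,\qquad |1-U_l^\top b_j|\le\eta/2,\qquad |U_l^\top v|\ge\varrho'.$$

By (5), $b_j-b_{j'}=(\lambda_j-\lambda_{j'})\{v+\widetilde O(1/\omega)\}$. An index free at $j$ thus has $|1-U_l^\top b_{j'}|>\eta$ for all $j'\ne j$. It is free nowhere else, and its other signs impose no restriction on $\xi_l$. Given $\mathcal H$, the variable $|\rho_{lj}|$ is uniform on an interval $(0,a_l)$ with $\eta/2\le a_l\le3\eta/2$.

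For each $j$, each center $z$ and each sign, at least $c\varphi(z)\omega$ free indices have that sign and satisfy $\|U_l-z\|\le\varrho$. To see this, fix $\beta$ within $n^{-1/3}$ of $\beta^*$. The event

$$\|U_l-z\|\le\varrho,\quad |U_l^\top v|\ge\varrho',\quad |1-U_l^\top\beta|\le\eta/3,\quad \pm\xi_l>\eta/2$$

has probability at least $c\varphi(z)\eta$. Since $\varphi(z)\omega/\log n\to\infty$, Chernoff's bound and a net of mesh $n^{-2}$ prove the claim.

The separation and counting properties just established are $\mathcal H$-measurable. Condition on $\mathcal H$ and give the requests disjoint pools, each of $\lfloor c\varphi(z)\omega/k\rfloor$ suitable free indices. The requests are then met independently, each with probability at least $c\varphi(z)x/k$. The probability that every list fails is at most $\exp\{-\lfloor N/\omega^2\rfloor(c/k)^kP_n\}$, which tends to zero. ■

The next lemma states how a cluster restrains the leave-one-out fits.

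**Lemma 7** *Let $\sqrt n\lambda\le\exp\{-(\log n)^{1/3}\}$, and let $h=O(1)$ with $\lambda+h/n\ge0$. Put $y_i=\widehat\beta^{-i}_{\lambda+h/n}-b_\lambda$. Then $y_i=\widetilde O(1/n)$ and*

$$D_n(\lambda+h/n)\le Cn\lambda^2+\widetilde O\Big(n^{-1/4}+\sum_i\|y_i\|\Big). \tag{16}$$

*Suppose further that $i\notin\mathcal C$, $|\mathcal C|\le\log n$, and for a constant $c>0$ and all $y$,*

$$\sum_{l\in\mathcal C}\big\{[Z_l^\top y]_+-(1-\alpha_l)Z_l^\top y\big\}+(\alpha_iZ_i+hJ\beta^*)^\top y\ge c\|y\|. \tag{17}$$

*Then $\|y_i\|\le C\big(\sum_{l\in\mathcal C}|\rho_l|+n^{-4/3}\big)$.*

**Proof.** The first two claims follow from Lemma 3(b), Lemma 5, (7), and the Lipschitz property of the hinge loss.

Let $\alpha_l'$ be the multipliers of the leave-one-out fit. They satisfy

$$\sum_{l\ne i}\alpha_l'Z_l=(n-1)(\lambda+h/n)J(b_\lambda+y_i)=(n\lambda+h)J\beta^*+o(1).$$

Subtracting this from (14) and multiplying by $y_i$ gives

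$$\sum_{l\ne i}(\alpha_l-\alpha_l')Z_l^\top y_i+(\alpha_iZ_i+hJ\beta^*)^\top y_i=o(\|y_i\|).$$

Put $r_l=1-Z_l^\top b_\lambda$. The multipliers $\alpha_l$ and $\alpha'_l$ are subgradients of $[\cdot]_+$ at $\rho_l$ and at $r_l-Z_l^\top y_i$. By monotonicity and (14), each summand is at least $-n^{-7/5}$. Only $\widetilde O(1)$ summands are nonzero, because $y_i=\widetilde O(1/n)$.

For $l\in\mathcal C$, use instead the inequality

$$(1-\alpha_l')Z_l^\top y_i\ge[Z_l^\top y_i]_+-|r_l| .$$

It is immediate if $|Z_l^\top y_i|\le|r_l|$, and otherwise $1-\alpha_l'=\mathbf 1\{Z_l^\top y_i>0\}$. The conclusion now follows from (17). ■

When $\rho_l\ne0$, the summand in (17) equals $[\operatorname{sgn}(\rho_l)Z_l^\top y]_+$, which is the summand in (15).

**Lemma 8**

*(a) For some $c>0$, $\inf_\lambda D_n(\lambda)\le\exp(-c\sqrt{\log n})$.*

*(b) Assume (N). Let $\gamma$ be any positive constant if $d=1$, and a sufficiently large constant if $d\ge2$. If $N=\exp\{\psi(u)+\gamma u\}\le\sqrt n\,e^{-u/2}$, then $\inf_\lambda D_n(\lambda)=\widetilde O(e^{-u})$.*

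**Proof.** (a) Take $A=1$, $N=n^{1/3}$ and $M=\lceil\{\log n/(10(d+1))\}^{1/2}\rceil$. Request a core of size $M$ with tolerance $e^{-M}$. Then $P_n=n^{-1/5+o(1)}$, so by Lemma 6 the core is met at some $\lambda\le N/n$.

By (15), condition (17) holds with $h=0$ for all $i$ outside the core that have $\|Z_i\|\le cM$. For these, $y_i=\widetilde O(e^{-M}/n)$. By (B1), the other observations form a fraction at most $e^{-cM}$, and they have $y_i=\widetilde O(1/n)$. Now apply (16).

(b) Fix a small $\zeta>0$ with $4\zeta<\gamma$. Put

$$x_k=e^{-u}/q(k-1-2\zeta),\qquad k_n=\max\{k:x_k\le1\}.$$

Create *slots* $(\pm,k)$, $0\le k\le k_n$, with center $z^\pm$ and tolerance $x_k$. We shall find $\lambda\le N/n$, $h=O(1)$, and nested sets $\mathcal C_k$ of $O(\sqrt u)$ indices, $4\le k\le k_n+1$, with two properties:

1. $n|\rho_l|\le x_{k-1}$ for $l\in\mathcal C_k$.
2. Condition (17) holds for $\mathcal C_k$ whenever $i\notin\mathcal C_k$, $V_i\le k-1-2\zeta$ and $\|Z_i\|\le C_1\sqrt u$.

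Here $C_1$ is so large that at most $ne^{-u}$ observations have $\|Z_i\|>C_1\sqrt u$. Given these sets, apply Lemma 7 to each $i$ with the smallest admissible $k$, and use $y_i=\widetilde O(1/n)$ if there is none. This gives

$$\sum_i\|y_i\|=\widetilde O\Big(x_3+\sum_{k=4}^{k_n}x_k\,q(k-1-2\zeta)+q(k_n-2\zeta)+e^{-u}\Big)=\widetilde O(e^{-u}),$$

and (16) completes the proof. It remains to construct the sets.

*Case $d\ge2$.* Take $A=\sqrt u$ and $h=0$. Request every slot with positive sign, and also a core of constant size $M$ with tolerance $e^{-u}$. Under (N), $\varphi\ge e^{-Cu}$ on $\mathcal Z_A$, while $\varphi(z^\pm)$ is constant. By (10), $\omega^{-2}P_n\ge\exp\{-\psi(u)-Cu\}$, so Lemma 6 applies for large $\gamma$. Let $\mathcal C_k$ consist of the core and the first $k$ slots of each label.

If $\alpha_i=0$, then (17) follows from (15). Otherwise $V_i\ge-o(1)$, and we put

$$\bar z=Z_i+\frac{[V_i]_+}k\sum_lZ_l,$$

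with the sum over the $2k$ slots. By (2), $\bar z^\top\theta^\pm=O(1)$. Also $\|\bar z\|=O(\sqrt u)$. Since $[V_i]_+\le k$, the slots and observation $i$ contribute at least

$$\alpha_i\bar z^\top y\ge-C(\|y\|+\sqrt u\,\|\Pi y\|)$$

to (17). This $C$ does not depend on $M$. For large $M$, (15) yields (17).

*Case $d=1$.* Here the two indices with $\rho_l=0$ must be used as well, since otherwise $P_n$ would be smaller by a factor of order $e^{2u}$. Place them in the first available slots of their own labels. The number

$$p=\sum_{l:\rho_l=0}(1-\alpha_l)Y_l$$

is an integer, because $\sum_l\alpha_lY_l=0$ and all other multipliers are zero or one. Clearly $|p|\le2$.

Request the remaining slots with positive sign, except for $|p|$ of the slots $(-\operatorname{sgn}p,2)$ and $(-\operatorname{sgn}p,3)$, which get negative sign. By (10) we may take $P_n=\exp\{-\psi(u)-4\zeta u+o(u)\}$. Also $\omega=e^{o(u)}$, so Lemma 6 applies. Let $\mathcal C_k$ consist of the first $k$ slots of each label.

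The vector $w=\sum_{l\in\mathcal C_k}(1-\alpha_l)Z_l$ is bounded and does not depend on $k\ge4$. Our choice of signs makes its intercept coordinate zero. The same coordinate of $z^++z^-$ is zero. As $d=1$, there is therefore an $h=O(1)$ with

$$w-hJ\beta^*=(1+\zeta)(z^++z^-).$$

Each margin is a single point, so $Z_l=z^\pm+\widetilde O(n^{-1/2})$ in the slots. Moreover, $Z_i=\sum_\pm(Z_i^\top\theta^\pm)z^\pm$. The left side of (17) thus equals

$$\sum_\pm\big\{k[y^\top z^\pm]_+-c_\pm\,y^\top z^\pm\big\}+o(\|y\|),\qquad c_\pm=1+\zeta-\alpha_iZ_i^\top\theta^\pm .$$

Recall that $V_i\ge-o(1)$ if $\alpha_i>0$. By (2), $V_i\le k-1-2\zeta$ implies $\zeta/2\le c_\pm\le k-\zeta$. Each term in braces is then at least $\zeta|y^\top z^\pm|/2$, which proves (17). ■

### 4.2 Proof of Theorems 1 and 2

Theorem 1(a) follows from Lemma 8(a), (9) and (7).

For Theorem 1(b), integrate the subgradient of $T_{I_k}$ along the population path from $\beta^*$ to $\beta_\lambda$, and then along the segment to $\widehat\beta_\lambda^{-I_k}$. Lemmas 1–3 give

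$$Q_K(\lambda)-Q_K(0)\ge cn\lambda^2-\widetilde O(\sqrt n\lambda+1),$$

so $\widehat\lambda_K=\widetilde O(n^{-1/2})$. In this range, (4) and (6) give

$$Q_K(\lambda)-Q_K(0)=\frac{n\lambda}K\,v^\top\sum_k\{\Xi_{I_k}(\beta^*)-\Xi_{I_k^c}(\beta^*)\}+\tfrac12n\lambda^2v^\top Hv+\widetilde O(n^{-1/4}).$$

The sum vanishes because the folds have equal size. Hence $n\widehat\lambda_K^2=\widetilde O(n^{-1/4})$, and (7) proves (b). Asymptotic normality follows from the central limit theorem.

For Theorem 2, take $\gamma>d-1$ as permitted by Lemma 8(b), and define $u$ by

$$\psi(u)+\gamma u=\tfrac12(\log n-u).$$

Then

$$u\sim\Big(\frac{3\log n}{8\sqrt2\,s}\Big)^{2/3}=2\kappa(\log n)^{2/3}.$$

Put $u'=u-\log^2u$, so that $\psi(u')=\psi(u)+o(u)$. By Lemma 8(b), $D_n(\widehat\lambda_{\rm loo})\le e^{-u'}$. Inequality (9) now bounds $\widehat\lambda_{\rm loo}$ from above, and Lemma 4, applied with $u'$, bounds it from below:

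$$\exp\{-(\tfrac12+2\gamma+o(1))u\}\le\sqrt n\,\widehat\lambda_{\rm loo}\le\exp\{-(\tfrac12+o(1))u\}.$$

When $d=1$, $\gamma$ can be arbitrarily small. This proves both assertions for $\sqrt n\,\widehat\lambda_{\rm loo}$. The lower bound is $n^{-o(1)}$, so (7) transfers them to $\|B_n(\widehat\lambda_{\rm loo})\|$. ■

### 4.3 Proof of Corollary 3 and Theorem 4

Let $W_n'$ be the variable in Corollary 3, and let $W_n=W_n'-a^\top B_n(\widehat\lambda_{\rm loo})$ be its linear part. Let $\bar\beta$ be the unpenalized fit. A penalty cannot increase the norm of the slope. On the event of Lemma 2, every $\lambda$ therefore satisfies

$$a^\top\widehat\beta_\lambda\le\|\bar\beta_+\|=a^\top\bar\beta+\widetilde O(1/n).$$

Thus $W_n'\le W_n+n^{-1/5}$ outside an event of probability $O(1/n)$.

Since $a^\top v<0$, Theorem 2 and (7) also give $W_n'\le W_n-\varepsilon_n$ with probability tending to one, where $\varepsilon_n=\exp\{-C(\log n)^{2/3}\}$. As $W_n$ is tight, the two bounds imply

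$$\mathbb E\tanh W_n-\mathbb E\tanh W_n'\ge c\varepsilon_n .$$

The left side is at most twice the Kolmogorov distance between the two laws. By the Berry–Esseen theorem, the law of $W_n$ is within $O(n^{-1/2})$ of the normal limit. This proves the corollary.

For Theorem 4, put $M_n(\lambda)=\sum_i\mathbf 1\{Z_i^\top\beta_\lambda\le0\}$. If $K=n$, Lemmas 2 and 3(b) allow us to replace each leave-one-out fit by $\widehat\beta_\lambda$ at a total cost of $\widetilde O(1)$. In every case we are left with a fixed number of fits, each within $\widetilde O(n^{-1/2})$ of $\beta_\lambda$. Since $\nabla R(\beta_\lambda)=O(\lambda)$, Lemma 2 shows that the criterion equals

$$M_n(\lambda)+\widetilde O(n^{1/4}+\sqrt n\lambda).$$

Also $M_n(\lambda)-M_n(0)\ge cn\lambda^2-\widetilde O(\sqrt{n\lambda}+1)$. Both $\check\lambda$ and the minimizers of $M_n$ are therefore $\widetilde O(n^{-1/3})$, and $M_n(\check\lambda)\le\min M_n+o_{\mathbb P}(n^{1/3})$.

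The rest is the argument of Kim and Pollard (1990). The functions

$$m_\lambda(z)=\mathbf 1\{z^\top\beta_\lambda\le0\}-\mathbf 1\{z^\top\beta^*\le0\},\qquad\lambda\le\varepsilon,$$

form a VC class. Its envelope $\mathbf 1\{|z^\top\beta^*|\le C\varepsilon\|z\|\}$ has mean $O(\varepsilon)$ by (B1), so its empirical process has expected supremum $O(\sqrt\varepsilon)$. This modulus and the quadratic growth of $r$ give $\check\lambda=O_{\mathbb P}(n^{-1/3})$ (van der Vaart, 1998, Theorem 5.52).

For $t$ in a compact interval, consider the functions $n^{1/6}m_{tn^{-1/3}}$. They have uniformly bounded entropy integrals. Their envelopes have bounded second moments and are at most $n^{1/6}$, so the Lindeberg condition holds. By the change of variables in Lemma 1, their mean squared increments converge uniformly to $\tau^2|t-t'|$. These are the hypotheses of the functional central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28). Hence, weakly on compact intervals,

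$$n^{-1/3}\{M_n(tn^{-1/3})-M_n(0)\}\to r''(0)t^2/2+\tau\mathbb W(t).$$

The function $R$ is scale invariant and $v^\top\nabla^2R(\beta^*)v=r''(0)>0$. So $v$ is not parallel to $\beta^*$, and $\tau>0$. The limit process tends to infinity and has an almost surely unique minimizer (Kim and Pollard, 1990, Lemma 2.6). That minimizer is positive by the law of the iterated logarithm at zero. Tightness and uniqueness give $n^{1/3}\check\lambda\to t^*$ in distribution (van der Vaart, 1998, Corollary 5.58). Lemmas 1 and 3(b) finish the proof. ■

## 5. Discussion

Under (B1) and (B2), the conclusions of Koo et al. remain true when the penalty is chosen by cross-validating the hinge loss, either with a fixed number of folds or by leaving out one observation. In the second case their $o_{\mathbb P}(1)$ cannot be replaced by any polynomial rate, even for normal classes.

We have identified the constant in Theorem 2 only for $d=1$. For $d\ge2$, a cluster must also prevent the margins from tilting. Our upper and lower bounds on its probability then differ by a factor $e^{O(u)}$, and we do not know whether $\kappa_n$ still converges to $\kappa$. Theorem 2 also concerns a search over a whole interval of penalties, and does not cover a coarse grid. The exact order in Theorem 1(b) and the behavior for an intermediate number of folds remain open.
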